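\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\NN}{\mathcal N}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\by}{\mathbf y}
\newcommand{\ba}{\mathbf a}
\allowdisplaybreaks

\begin{document}
\title{Sharp Limits for Distributed Multi-Penalty Distribution Regression with Label-Dependent Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, the worst-case error of the distributed multi-penalty distribution regression algorithm of Yu and Ho. The operator in the second penalty of that algorithm may depend on the data. We show that its dependence on the labels creates a bias which averaging does not reduce. With $n$ bags, $m$ machines, capacity exponent $\beta$ and an operator carrying $k$ bits of information about the local labels, this bias has the exact order
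\[
\frac{\lambda_2}{\lambda_1+\lambda_2}\sqrt{\frac{m\min\{k,\lambda_1^{-\beta}\}}{n}} .
\]
Necessary and sufficient conditions for the optimal learning rate follow. At the largest admissible $\lambda_2$, the admissible number of machines decreases like $1/k$, from the threshold of single-penalty theory to exactly the threshold of Yu and Ho. The bias is attained by convex one-sided penalties, even when the target satisfies the penalized constraints, and it occurs for every problem with polynomial eigenvalue decay and nondegenerate noise. Once $k$ exceeds a multiple of $\log n$, no other way of combining the local estimators removes the resulting restriction on $m$.
\end{abstract}

\section{Introduction}

In many learning problems an input is a population, and only a sample from that population can be seen. Distribution regression is the standard model for this situation (\cite{fang}, \cite{szabo}). In the first stage, pairs $(x_i,y_i)$, $i=1,\dots,n$, are drawn independently from a meta distribution. Here $x_i$ is a probability measure on a compact metric space $\widetilde X$ and $y_i$ is a real label. In the second stage, a bag $x_{i,1},\dots,x_{i,d}$ is drawn independently from each $x_i$. The learner receives the bags and the labels.

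Let $\widetilde K$ be a Mercer kernel on $\widetilde X$ with reproducing kernel Hilbert space (RKHS) $H$. The mean embedding of $x_i$ and its empirical version are
\[
\mu_i=\int_{\widetilde X}\widetilde K(\cdot,u)\,dx_i(u),\qquad
\hat\mu_i=\frac1d\sum_{l=1}^d\widetilde K(\cdot,x_{i,l}).
\]
Write $X_\mu\subset H$ for the set of all mean embeddings and $\rho$ for the law of $(\mu_i,y_i)$. The target is the regression function $f_\rho(\mu)=E[y\,|\,\mu]$. It is estimated in the RKHS $(\HK,\|\cdot\|_K)$ of a Mercer kernel $K$ on $X_\mu$.

Yu and Ho \cite{yuho} proposed to bring prior information into this problem through a second penalty, and to distribute the computation. The data are divided into $m$ blocks $D_1,\dots,D_m$ of size $N=n/m$. Machine $j$ computes
\begin{equation}\label{alg}
\hat f_j=\arg\min_{f\in\HK}\Big\{\frac1N\sum_{i\in D_j}\big(f(\hat\mu_i)-y_i\big)^2+\lambda_1\|f\|_K^2+\lambda_2\|V_{D_j}f\|_K^2\Big\},
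\end{equation}
where $V_{D_j}$ is a bounded operator that may depend on the local data. The output is
\begin{equation}\label{avg}
\bar f=\frac1m\sum_{j=1}^m\hat f_j .
\end{equation}
For regularity $r\in[1/2,1]$, capacity exponent $\beta$ and H\"older exponent $\alpha$, they obtain the optimal rate $n^{-r/(2r+\beta)}$ when
\begin{equation}\label{yh}
\lambda_1=n^{-\frac1{2r+\beta}},\qquad \lambda_2\asymp\lambda_1^{2r},\qquad
d=n^{\frac{1+2r}{\alpha(2r+\beta)}},\qquad m\le n^{\frac{2r-1}{2r+\beta}} .
\end{equation}

We ask how far \eqref{yh} can be relaxed. With a single penalty and one sampling stage, the exponent in the bound on $m$ can be raised to any number below $\frac{2r+\beta-1}{2r+\beta}$ \cite{lincevher}. One might expect the same for \eqref{alg} whenever the second penalty is harmless on a single machine. This expectation is false, because $V_{D_j}$ may depend on the labels.

Such dependence is natural. Positivity and monotonicity are commonly encouraged by one-sided penalties (see \cite{hofner}) of the form
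\begin{equation}\label{onesided}
\lambda_2\sum_{l=1}^q\big(\langle f,v_l\rangle_K\big)_-^2,\qquad
t_-=\max\{-t,0\},\qquad \sum_{l=1}^qv_l\otimes v_l\preceq I .
\end{equation}
Let $\hat f$ be the minimizer with \eqref{onesided} as second penalty, and put $V=(\sum_{l:\langle\hat f,v_l\rangle_K<0}v_l\otimes v_l)^{1/2}$. Then \eqref{onesided} and $\lambda_2\|Vf\|_K^2$ have the same gradient at $\hat f$, so $\hat f$ solves \eqref{alg}. This operator depends on the labels, and it takes at most $2^q$ values.

Our contributions are as follows. We find the worst-case error of \eqref{avg} jointly in $n,m,d,\lambda_1,\lambda_2$ and the amount of label information in the penalty, with no logarithmic gap. This turns \eqref{yh} into necessary and sufficient conditions, which also cover the hard learning scenario $f_\rho\notin\HK$ when $2r+\beta>1$. We then show that the new restriction on $m$ arises for every regular problem, and that it persists when the average is replaced by an arbitrary fusion rule. Section~\ref{sec3} compares these results with earlier work.

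\section{Notation, assumptions and main results}

Fix $r,\beta,\alpha\in(0,1]$ with $2r+\beta>1$, and constants $R\ge1$, $L\ge2$, $\mathcal C_0\ge2$. Let $\|\cdot\|_\rho$ be the $L^2$ norm for the marginal of $\rho$ on $X_\mu$. Write $K_\mu=K(\mu,\cdot)$, and let $L_Kf=E[f(\mu)K_\mu]$ be the integral operator. On $\HK$ we have $L_K=E[K_\mu\otimes K_\mu]$ and $\|f\|_\rho=\|L_K^{1/2}f\|_K$. The effective dimension is $\NN(t)=\Tr(L_K(L_K+tI)^{-1})$.

A \emph{problem} consists of $\widetilde X$, $\widetilde K$, $K$ and a meta distribution. The class $\mathscr P$ contains the problems with $|y|\le1$, $\widetilde K(u,u)\le1$, $K(\mu,\mu)\le1$ and
\begin{gather}
\|K_\mu-K_{\mu'}\|_K\le L\|\mu-\mu'\|_H^\alpha\quad\text{for all }\mu,\mu'\in X_\mu,\label{holder}\\
f_\rho=L_K^rg_\rho\ \text{ with }\ \|g_\rho\|_\rho\le R,\qquad
\NN(t)\le\mathcal C_0t^{-\beta}\ \text{ for all }t>0.\label{source}
\end{gather}
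These are the assumptions of \cite{yuho}, after rescaling the labels and the kernels. For $r\ge1/2$ we regard $f_\rho=L_K^{r-1/2}(L_K^{1/2}g_\rho)$ as an element of $\HK$, of norm at most $R$.

A \emph{penalty rule} is a measurable, possibly randomized, map from the distributions, bags and labels of a block to an operator $V$ on $\HK$ with $\|V\|\le1$. The bound $c_V$ of \cite{yuho} is thus absorbed in $\lambda_2$. The rule may depend on the problem. All machines apply the same rule, independently. Let $\bmu=(\mu_i)_{i\in D_1}$ and $\by=(y_i)_{i\in D_1}$. We grade rules by two parameters.
\begin{itemize}
\item The rule has \emph{label information at most} $k\in\{0,1,2,\dots,\infty\}$ if the conditional mutual information $I(V_{D_1};\by\,|\,\bmu)$ is at most $k$ bits.
\item For $r\ge1/2$, the rule has \emph{mismatch at most} $\eta\in[0,R]$ if $\|V_{D_1}f_\rho\|_K\le\eta$ almost surely. For $r<1/2$ this condition is void.
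\end{itemize}
The values $k=\infty$ and $\eta=R$ impose nothing, and give the setting of \cite{yuho}. A fixed operator, a graph Laplacian built on $\bmu$, and an operator fitted on a separate sample all have $k=0$. A rule that takes at most $2^k$ values for each $\bmu$ has label information at most $k$. This applies to \eqref{onesided} with $q\le k$. The value $\eta=0$ means that the prior information is exactly right.

Let $\mathcal R_{k,\eta}$ be the supremum of $E\|\bar f-f_\rho\|_\rho$ over all problems in $\mathscr P$ and all rules with parameters $k,\eta$. Throughout, $\lambda_1,\lambda_2\in(0,1]$ and
\[
\omega=\frac{\lambda_2}{\lambda_1+\lambda_2},\qquad
\mathcal B=\begin{cases}\lambda_1^r+\dfrac{\eta\lambda_2}{\sqrt{\lambda_1+\lambda_2}},& r\ge1/2,\\[2mm]
(\lambda_1+\lambda_2)^r,& r<1/2.\end{cases}
\]
Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters of $\mathscr P$ and on the number $\gamma$ below. Our first result gives the exact order of the error.

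\begin{thm}\label{thm1}
Let $\gamma\ge1$, and assume that
\begin{equation}\label{range}
m\le\gamma n\lambda_1,\qquad \log(e/\lambda_1)\le\gamma n\lambda_1
\end{equation}
and $d^{-\alpha}\le\lambda_1$. Then for all $\lambda_2$, $k$ and $\eta$,
\begin{equation}\label{main}
\mathcal R_{k,\eta}\asymp\mathcal B+\sqrt{\frac{\lambda_1^{-\beta}}n}+\frac1{\sqrt{\lambda_1d^\alpha}}
+\omega\sqrt{\frac{m\min\{k,\lambda_1^{-\beta}\}}n}.
\end{equation}
The upper estimate holds for every $d\ge1$.
\end{thm}

For $m=1$ the last term is at most the second, so it cannot be seen on a single machine. The square of the ratio of these two terms is
\[
\Lambda=m\,\omega^2\min\{k\lambda_1^\beta,1\}.
\]
The next theorem describes all parameter choices that give the optimal rate.

\begin{thm}\label{thm2}
Let $\lambda_1=n^{-1/(2r+\beta)}$, and let $m,d,\lambda_2,k,\eta$ depend on $n$ in any way. Then $\mathcal R_{k,\eta}=\mathcal O(n^{-r/(2r+\beta)})$ if and only if
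\begin{equation}\label{iff}
\Lambda=\mathcal O(1),\qquad \mathcal B=\mathcal O(\lambda_1^r),\qquad
m=\mathcal O\big(n^{\frac{2r+\beta-1}{2r+\beta}}\big),\qquad
n^{\frac{1+2r}{\alpha(2r+\beta)}}=\mathcal O(d).
\end{equation}
If the mismatch is unrestricted, the second condition is equivalent to $\lambda_2=\mathcal O(\lambda_1^{\max\{r+1/2,\,1\}})$.
\end{thm}

The table lists the largest admissible order of $m$ in several cases.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Regularity & Order of $\lambda_2$ & $k$ & Largest order of $m$\\
\midrule
$r\ge1/2$ & $\lambda_1^{2r}$, as in \eqref{yh} & $\infty$ & $n^{\min\{4r-2,\,2r+\beta-1\}/(2r+\beta)}$\\
$r\ge1/2$ & $\lambda_1^{r+1/2}$ & any & $n^{(2r+\beta-1)/(2r+\beta)}\big/(1+\min\{k,\lambda_1^{-\beta}\})$\\
$r\ge1/2$ & $\lambda_1^{r+1/2}$ & $\infty$ & $n^{(2r-1)/(2r+\beta)}$\\
$r\le1/2$ & $\lambda_1$ & $\infty$ & $1$\\
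$r\ge1/2$, $\eta=0$ & at least $\lambda_1$ & $\infty$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Thus \eqref{yh} can be improved in two competing directions. If $\lambda_2$ is kept, the bound on $m$ can be squared, up to the single-penalty threshold, and no more. If $\lambda_2$ is raised to its limit $\lambda_1^{r+1/2}$, the bound on $m$ in \eqref{yh} is exactly sharp.

Theorem~\ref{thm1} concerns the worst case over a class. The third result shows that its last term occurs for each fixed regular problem.

\begin{thm}\label{thm3}
Fix a problem in $\mathscr P$ with $\beta<1$. Assume that the eigenvalues of $L_K$ satisfy $c_1i^{-1/\beta}\le\sigma_i\le c_2i^{-1/\beta}$ and that $\operatorname{Var}(y\,|\,\mu)\ge c_0$ almost surely, where $c_0,c_1,c_2>0$. There are $c,C>0$, depending on the problem, with the following property. For all $\lambda_1\le c$, $m\le cn\lambda_1$, $\lambda_2$ and $k\ge1$, there is a one-sided penalty \eqref{onesided} with $q\le k$ deterministic vectors such that, for every $d$,
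\[
E\|\bar f-f_\rho\|_\rho\ge c\,\omega\sqrt{\frac{m\min\{k,\lambda_1^{-\beta}\}}n}
-C\Big(\lambda_1^r+\frac1{\sqrt{\lambda_1d^\alpha}}\Big).
\]
If $r\ge1/2$, then $\langle f_\rho,v_l\rangle_K=0$ for all $l$, so the mismatch is zero.
\end{thm}

With $\lambda_1$ and $d$ as in \eqref{yh}, this bound equals $(c\sqrt\Lambda-2C)\,n^{-r/(2r+\beta)}$. It is natural to hope that a median or a bias correction at the central processor would do better than \eqref{avg}. The last result shows that $\Lambda=\mathcal O(1)$ remains necessary for all such methods.

\begin{thm}\label{thm4}
Let $n$ be larger than a constant depending on $r$ and $\beta$. Let $\lambda_1=n^{-1/(2r+\beta)}$, $m\le n\lambda_1$ and $k\ge300\log n$. For every $\lambda_2$ there are two problems in $\mathscr P$, with the same kernels and the same law of $x$, and one penalty rule with label information at most $k$ in both, such that their regression functions $f_\rho^\pm$ satisfy, for every $d$,
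\[
\inf_\Phi\max_\pm E_\pm\big\|\Phi(\hat f_1,\dots,\hat f_m)-f_\rho^\pm\big\|_\rho
\gtrsim\Lambda^{\frac r{2r+1}}\,n^{-\frac r{2r+\beta}} .
\]
The infimum is over all measurable maps $\Phi$, which may depend on the pair of problems and on the rule.
\end{thm}

\section{Related work and discussion}\label{sec3}

The closest work is \cite{yuho}. It combines the theory of two-stage kernel ridge regression (\cite{fang}, \cite{szabo}) with the one-stage distributed multi-penalty analysis of Guo, Lin and Shi \cite{gls}; see \cite{hfx} for pairwise learning. These papers give sufficient conditions for optimal rates, and we are not aware of a lower bound that links the second penalty to the number of machines. The proof of the distributed theorem in \cite{yuho} appeals to the estimates of \cite{lgz}, which use that the noise part of a local estimator has mean zero. This can fail when $V_{D_j}$ depends on the labels. Theorem~\ref{thm2} confirms that their conclusion holds for such operators too. For $1-\beta<2r<1$, it also improves their hard learning rate $n^{-r/(1+\beta)}$ to $n^{-r/(2r+\beta)}$.

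Single-penalty distributed regression has been studied in \cite{zdw}, \cite{lgz}, \cite{lincevher}, \cite{lwz} and \cite{sunwu}, among others. The usual benchmark is the minimax rate of \cite{cdv}. The third condition in \eqref{iff} is the endpoint of the range in \cite{lincevher} and has nothing to do with the second penalty. Limits of this kind for splines and other kernels are discussed in \cite{lsc}. The first condition in \eqref{iff} has no counterpart in that theory. Our examples for it use Dirac inputs, so they also apply to one-stage multi-penalty regression.

It is known that averaging does not remove the bias of nonlinear local estimators. Shamir, Srebro and Zhang \cite{ssz} give an example in stochastic convex optimization, and Banerjee, Durot and Sen \cite{bds} show that averaging isotonic estimators can increase the maximal risk. What is new here is the exact size of this effect for \eqref{alg}, its dependence on the label information, and its persistence under arbitrary fusion.

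The term $(\lambda_1d^\alpha)^{-1/2}$ already appears in the upper bounds of \cite{fang} and \cite{yuho}. Our matching example uses a mean embedding that is not injective, which the assumptions of \cite{yuho} allow. It shows that their bag size cannot be lowered for their algorithm under those assumptions. We make no such claim for characteristic embedding kernels or for other algorithms. Under additional assumptions, smaller bags are known to suffice \cite{bachoc}.

Several tools are borrowed. Bounding a selection bias by mutual information is due to Russo and Zou \cite{rz}; see also Xu and Raginsky \cite{xr}. We treat sub-Gaussian quadratic forms as in \cite{hkz}. Lemma~\ref{lem1} uses rank-one updates in the spirit of \cite{mr}, and we claim no novelty for it. Leamer \cite{leamer} described the set of ridge estimates that arise as a bounded penalty matrix varies, and the construction for Theorem~\ref{thm4} exploits the same freedom.

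\section{Analysis of the worst-case learning rates}

This section proves Theorems~\ref{thm1} and \ref{thm2}. From now on $\lambda=\lambda_1$ and $\nu=N\lambda$, so the first condition in \eqref{range} reads $\nu\ge1/\gamma$. We work on the block $D_1=\{1,\dots,N\}$ and write $\hat f=\hat f_1$ and $V=V_{D_1}$. Give $\mathbb R^N$ the norm $\|\mathbf c\|_N^2=\frac1N\sum_ic_i^2$, and define
\[
Sf=(f(\mu_i))_i,\qquad \hat Sf=(f(\hat\mu_i))_i,\qquad A=S^TS+\lambda I,\qquad
\xi=(y_i-f_\rho(\mu_i))_i .
\]
Thus $S^T\mathbf c=\frac1N\sum_ic_iK_{\mu_i}$. For a random function $w$, put
\[
\mathcal E(w)=\|Ew\|_\rho^2+\frac1mE\|w\|_\rho^2 .
\]
The average of $m$ independent copies of $w$ has mean squared $\rho$-norm at most $\mathcal E(w)$.

\subsection{Upper estimates}

We use the Bernstein inequality with intrinsic dimension \cite[Theorem 7.7.1]{tropp}. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le b$ and $\sum_iEX_i^2\preceq\mathsf W$. Then for $u\ge\|\mathsf W\|^{1/2}+b/3$,
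\begin{equation}\label{bern}
\mathrm{Prob}\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)>u\Big\}\le
4\frac{\Tr\mathsf W}{\|\mathsf W\|}\exp\Big(-\frac{u^2/2}{\|\mathsf W\|+bu/3}\Big).
\end{equation}
Let $\Theta=\|L_K^{1/2}A^{-1/2}\|^2$, and note that $\Theta\le1/\lambda$.

\begin{lem}\label{lem1}
If $\nu\ge1/\gamma$, then
\begin{equation}\label{res}
E[A^{-1}]\preceq(1+\gamma)(L_K+\lambda I)^{-1},\qquad
E\Tr(A^{-1}S^TS)\le(1+\gamma)^2\NN(\lambda).
\end{equation}
If \eqref{range} holds, then also $\mathrm{Prob}\{\Theta>182\gamma m\}\le\lambda^4$.
\end{lem}

\begin{proof}
Let $P\succeq\lambda I$ be deterministic, $X=K_\mu\otimes K_\mu/N$ and $F=L_K/(N(1+\gamma))$. Since $\langle K_\mu,P^{-1}K_\mu\rangle_K/N\le\gamma$, the Sherman--Morrison formula gives
\[
E(P+X)^{-1}\preceq P^{-1}-P^{-1}FP^{-1}\preceq(P+F)^{-1}.
\]
The last step is $1-t\le(1+t)^{-1}$ applied to $P^{-1/2}FP^{-1/2}$. Replace the $N$ independent summands of $S^TS$ by $F$, one at a time. This yields $EA^{-1}\preceq(\lambda I+NF)^{-1}$, and the first bound follows.

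Let $A'=A-K_{\mu_1}\otimes K_{\mu_1}/N$. It is independent of $\mu_1$, and $A'\preceq A\preceq(1+\gamma)A'$. Hence
\[
E\Tr(A^{-1}S^TS)=E\langle K_{\mu_1},A^{-1}K_{\mu_1}\rangle_K
\le E\Tr(L_KA'^{-1})\le(1+\gamma)E\Tr(L_KA^{-1}),
\]
which gives the second bound.

For the last claim, let $t=\lambda+90\log(e/\lambda)/N$ and
\[
X_i=N^{-1}(L_K+tI)^{-1/2}(L_K-K_{\mu_i}\otimes K_{\mu_i})(L_K+tI)^{-1/2}.
\]
Fix a unit vector $h$. We may take $b=1/(Nt)$ and $\mathsf W=b\,(L_K(L_K+tI)^{-1}+h\otimes h)$. Then $b\le\|\mathsf W\|\le2b$ and $\Tr\mathsf W\le2b/\lambda$. These bounds survive compression to finite-dimensional subspaces containing $h$. Apply \eqref{bern} with $u=1/2$ on an increasing sequence of such subspaces with dense union. It follows that $L_K-S^TS\preceq\frac12(L_K+tI)$ outside an event of probability at most $8\lambda^{-1}e^{-Nt/18}\le\lambda^4$. This inequality implies $L_K\preceq(2t/\lambda)A$, and $2t/\lambda\le182\gamma m$ by \eqref{range}.
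\end{proof}

The next lemma passes from the empirical norm to the population norm. The mean is controlled by \eqref{res} alone, and averaging absorbs $\Theta$. This is why no logarithm appears in \eqref{main}.

\begin{lem}\label{lem2}
Let $w$ be a random element of $\HK$ with $\|A^{1/2}w\|_K\le Z$. If $\nu\ge1/\gamma$, then $\|Ew\|_\rho^2\le(1+\gamma)EZ^2$. If \eqref{range} holds and $Z\lesssim\lambda^{-1/2}$ almost surely, then $\mathcal E(w)\lesssim EZ^2+\lambda^2$.
\end{lem}

\begin{proof}
For $\|g\|_K\le1$, \eqref{res} gives
\begin{equation}\label{weak}
E\|A^{-1/2}L_K^{1/2}g\|_K^2\le1+\gamma .
\end{equation}
Since $\langle L_K^{1/2}w,g\rangle_K\le Z\|A^{-1/2}L_K^{1/2}g\|_K$, the first claim follows from the Schwarz inequality. For the second, $\|w\|_\rho^2\le\Theta Z^2\lesssim\lambda^{-2}$, so Lemma~\ref{lem1} gives $E\|w\|_\rho^2\lesssim mEZ^2+\lambda^2$.
\end{proof}

The second sampling stage can be handled for all convex penalties at once.

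\begin{lem}\label{lem3}
Let $\Omega:\HK\to[0,\infty)$ be convex and differentiable with $\Omega(0)=0$, and possibly data dependent. Let $\hat f$ minimize $\|\hat Sh-\by\|_N^2+\lambda\|h\|_K^2+\Omega(h)$ over $h$, and let $f$ minimize the same expression with $S$ in place of $\hat S$. Then
\[
\|A^{1/2}(\hat f-f)\|_K\le2\lambda^{-1/2}\|\hat S-S\|.
\]
Moreover, $\|\hat S-S\|\le2$ and $E\|\hat S-S\|^2\le L^2d^{-\alpha}$.
\end{lem}

\begin{proof}
Comparison with $h=0$ gives $\|\by-\hat S\hat f\|_N\le1$ and $\|\hat f\|_K\le\lambda^{-1/2}$. Subtracting the two stationarity equations, we get
\[
A(f-\hat f)+\tfrac12\big(\nabla\Omega(f)-\nabla\Omega(\hat f)\big)
=(S-\hat S)^T(\by-\hat S\hat f)+S^T(\hat S-S)\hat f .
\]
Take the inner product with $f-\hat f$. The term with $\nabla\Omega$ is nonnegative by convexity. Both $\sqrt\lambda\|h\|_K$ and $\|Sh\|_N$ are at most $\|A^{1/2}h\|_K$, so the first claim follows. The others follow from $\|\hat S-S\|^2\le\frac1N\sum_i\|K_{\hat\mu_i}-K_{\mu_i}\|_K^2$, the bound $E\|\hat\mu_i-\mu_i\|_H^2\le1/d$, \eqref{holder} and Jensen's inequality.
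\end{proof}

We now isolate the interaction between the penalty and the noise. Put $B=\lambda_2V^TV$. Since $0\preceq A^{-1/2}BA^{-1/2}\preceq(\lambda_2/\lambda)I$, we can write
\[
(A+B)^{-1}=A^{-1/2}(I-Q)A^{-1/2},\qquad 0\preceq Q\preceq\omega I,
\]
where $Q$ is a function of $\bmu$ and $V$. With $\zeta=A^{-1/2}S^T\xi$, this gives
\[
(A+B)^{-1}S^T\xi=\mathcal T_1-\mathcal T_2,\qquad
\mathcal T_1=A^{-1/2}\zeta,\qquad \mathcal T_2=A^{-1/2}Q\zeta .
\]

\begin{pro}\label{pro1}
If \eqref{range} holds and the rule has label information at most $k$, then
\[
\mathcal E(\mathcal T_1)+\mathcal E(\mathcal T_2)\lesssim
\frac{\NN(\lambda)}n+\frac{\omega^2\min\{k,\NN(\lambda)\}}N+\lambda^2 .
\]
\end{pro}

\begin{proof}
Write $E'$ for expectation given $\bmu$. Given $\bmu$, the $\xi_i$ are independent and centered, and each ranges in an interval of length $2$. Hence $E'\mathcal T_1=0$ and $E'\|\mathcal T_1\|_\rho^2\le\Tr(L_KA^{-1})/N$. By \eqref{res}, $\mathcal E(\mathcal T_1)\lesssim\NN(\lambda)/n$.

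Next, $\|\zeta\|_K\le2$ and $E'\|\zeta\|_K^2\le\Tr(A^{-1}S^TS)/N$. Lemma~\ref{lem2} with $Z=\omega\|\zeta\|_K$ and \eqref{res} give $\mathcal E(\mathcal T_2)\lesssim\omega^2\NN(\lambda)/N+\lambda^2$.

It remains to prove the bound involving a finite $k$. Let $\iota=\iota(\bmu)$ be the mutual information of $V$ and $\by$ under their conditional law, in nats. Then $E\iota\le k$. Apply the Donsker--Varadhan inequality to this joint law and the product of its marginals. For bounded measurable $\psi$ it gives
\begin{equation}\label{dv}
E'\psi(V,\by)\le\iota+\sup_{\|V_0\|\le1}\log E'e^{\psi(V_0,\by)},
\end{equation}
where $V_0$ ranges over deterministic operators. Also, Hoeffding's lemma and $\|SA^{-1/2}\|\le1$ give
\begin{equation}\label{subg}
E'e^{\langle\zeta,h\rangle_K}\le e^{\|h\|_K^2/(2N)},\qquad h\in\HK .
\end{equation}

Fix $g$ with $\|g\|_K\le1$. Use \eqref{dv} and \eqref{subg} with $\psi=t\langle\zeta,QA^{-1/2}L_K^{1/2}g\rangle_K$, and optimize over $t>0$. The result is
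\[
E'\langle L_K^{1/2}\mathcal T_2,g\rangle_K\le\omega\sqrt{2\iota/N}\,\|A^{-1/2}L_K^{1/2}g\|_K .
\]
By \eqref{weak} and the Schwarz inequality, $\|E\mathcal T_2\|_\rho^2\le2(1+\gamma)\omega^2k/N$.

For the second moment, write $\|\mathcal T_2\|_\rho=\|F\zeta\|_K$ with $F=L_K^{1/2}A^{-1/2}Q$. We may assume $\Theta>0$. For a fixed $V_0$, the singular values $\chi_i$ of $F$ satisfy $\chi_i^2\le\omega^2\Theta$ and $\sum_i\chi_i^2\le\Tr(L_KA^{-1})$. Let $t=N/(4\omega^2\Theta)$, and let $G_i$ be independent standard Gaussian variables. Apply $e^{tz^2}=Ee^{\sqrt{2t}\,zG_i}$ in each singular direction, and then \eqref{subg}. This gives
\[
E'e^{t\|F\zeta\|_K^2}\le E\exp\Big(\frac tN\sum_i\chi_i^2G_i^2\Big)
=\prod_i\Big(1-\frac{2t\chi_i^2}N\Big)^{-1/2}\le\exp\Big(\frac{2t}N\Tr(L_KA^{-1})\Big).
\]
Now \eqref{dv} with $\psi=t\|F\zeta\|_K^2$ yields
\[
E'\|\mathcal T_2\|_\rho^2\le\frac{4\omega^2\Theta\iota+2\Tr(L_KA^{-1})}N .
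\]
Use this bound when $\Theta\le182\gamma m$, and $\|\mathcal T_2\|_\rho^2\le4/\lambda$ otherwise. By Lemma~\ref{lem1}, $\frac1mE\|\mathcal T_2\|_\rho^2\lesssim\omega^2k/N+\NN(\lambda)/n+\lambda^3$.
\end{proof}

To treat both ranges of $r$ together, we compare with an element $f_*\in\HK$. Let $t\ge\lambda$, and put
\begin{equation}\label{fstar}
f_*=\begin{cases}f_\rho,& r\ge1/2,\\ (L_K+tI)^{-1}L_Kf_\rho,& r<1/2,\end{cases}
\qquad \ba=\big((f_\rho-f_*)(\mu_i)\big)_i .
\end{equation}
We apply the spectral theorem to \eqref{source}. For $r\ge1/2$ it gives $\lambda\|(L_K+\lambda I)^{-1/2}f_*\|_K\le R\lambda^r$. For $r<1/2$ it gives $\|f_*-f_\rho\|_\rho\le Rt^r$ and $\|f_*\|_K\le Rt^{r-1/2}$. Together with \eqref{res}, these show that $Z_0=\|\ba\|_N+\lambda\|A^{-1/2}f_*\|_K$ satisfies
\begin{equation}\label{z0}
\|f_*-f_\rho\|_\rho^2+EZ_0^2\lesssim\begin{cases}\lambda^{2r},& r\ge1/2,\\ t^{2r},& r<1/2.\end{cases}
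\end{equation}

\begin{proof}[Proof of the upper estimate in Theorem~\ref{thm1}]
Take $t=\lambda_1+\lambda_2$ in \eqref{fstar}, and let $f=(A+B)^{-1}S^T\by$. Since $\by=Sf_*+\ba+\xi$,
\[
\hat f-f_*=\mathcal T_1-\mathcal T_2+\mathcal T_3,\qquad
\mathcal T_3=(\hat f-f)+(A+B)^{-1}(S^T\ba-\lambda f_*-Bf_*).
\]
We have $\|A^{1/2}(A+B)^{-1}h\|_K\le\|(A+B)^{-1/2}h\|_K$ for all $h$. Moreover, $A+B$ dominates each of $S^TS$, $A$ and $\lambda I+B$, and $\|(\lambda I+B)^{-1/2}B^{1/2}\|^2\le\omega$. With Lemma~\ref{lem3}, this gives
\[
\|A^{1/2}\mathcal T_3\|_K\le2\lambda^{-1/2}\|\hat S-S\|+Z_0+\sqrt{\omega\lambda_2}\,\|Vf_*\|_K .
\]
The right side is $\lesssim\lambda^{-1/2}$ almost surely, because $\|f_*\|_K\lesssim\lambda^{-1/2}$. Its last term is at most $\eta\lambda_2/\sqrt{\lambda_1+\lambda_2}$ if $r\ge1/2$, and at most $Rt^r$ if $r<1/2$. Lemmas~\ref{lem2} and \ref{lem3} and \eqref{z0} therefore give $\mathcal E(\mathcal T_3)\lesssim\mathcal B^2+(\lambda d^\alpha)^{-1}$, where we used $\lambda\le\mathcal B$. Finally, $E\|\bar f-f_*\|_\rho^2\le3\sum_{i=1}^3\mathcal E(\mathcal T_i)$. Proposition~\ref{pro1}, \eqref{source} and \eqref{z0} complete the proof.
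\end{proof}

\subsection{Lower estimates}

We repeatedly use $E\|\bar f-f_\rho\|_\rho\ge\|E\hat f-f_\rho\|_\rho$. Most of our examples are built on the following design, which we call $\mathcal M(p,q,s)$. Its parameters are $p\in(0,1]$, an integer $1\le q\le p^{-\beta}$, and $s\in[0,1]$.

Let $\widetilde X=\{0,1,\dots,q\}$, let $\widetilde K$ be the diagonal matrix with entries $s,1,\dots,1$, and let $K(\mu,\mu')=\langle\mu,\mu'\rangle_H$. The input $x$ is the Dirac measure at $l$ with probability $p$ for each $l\ge1$, and at $0$ otherwise. Then $\hat\mu_i=\mu_i$ for every $d$. We identify $f\in\HK$ with a Euclidean vector $\theta=\sum_l\theta_le_l$, so that $f$ takes the value $\sqrt s\,\theta_0$ at atom $0$ and $\theta_l$ at atom $l\ge1$. The coordinate $\theta_0$ is dropped if $s=0$. In these coordinates,
\[
L_K=\operatorname{diag}\big(s(1-qp),p,\dots,p\big).
\]
Since $u/(u+t)\le(u/t)^\beta$, we have $\NN(t)\le2t^{-\beta}$. Condition \eqref{holder} holds because $\|K_\mu-K_{\mu'}\|_K=\|\mu-\mu'\|_H\le2$. Let $N_l$ be the number of inputs of the block at atom $l$, and $\Sigma_l$ the sum of their labels.

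We begin with the variance and the new term.

\begin{pro}\label{pro2}
If $\nu\ge1/\gamma$, then $\mathcal R_{k,\eta}\gtrsim\sqrt{\lambda^{-\beta}/n}+\omega\sqrt{\min\{k,\lambda^{-\beta}\}/N}$.
\end{pro}

\begin{proof}
Use $\mathcal M(\lambda,q,0)$ with $q=\lfloor\lambda^{-\beta}\rfloor$, and let the labels be independent uniform signs. Then $f_\rho=0$, so every rule has mismatch zero. For a convex decreasing $\varphi$ on $[1,\infty)$, the binomial size-bias identity and Jensen's inequality give
\begin{equation}\label{sb}
E\big[N_l\varphi(N_l);N_l\ge1\big]=\nu E\varphi\big(1+\mathrm{Bin}(N-1,\lambda)\big)\ge\nu\varphi(1+\nu).
\end{equation}

First let $V=0$, so that $\hat\theta_l=\Sigma_l/(N_l+\nu)$. Given all inputs, the average $\bar\theta_l$ is a Rademacher sum. Khintchine's inequality, the Schwarz inequality over the machines, and \eqref{sb} give
\[
E|\bar\theta_l|\ge\frac1{\sqrt{2m}}E\frac{\sqrt{N_l}}{N_l+\nu}
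\ge\frac1{\sqrt{2m}}\cdot\frac\nu{\sqrt{1+\nu}\,(1+2\nu)}\gtrsim\frac1{\sqrt{m\nu}} .
\]
Hence $E\|\bar f\|_\rho\ge\sqrt{\lambda/q}\sum_lE|\bar\theta_l|\gtrsim\sqrt{q/n}$.

Next let $k'=\min\{k,q\}$, and use the positivity penalty $\lambda_2\sum_{l=1}^{k'}(\theta_l)_-^2$. It has label information at most $k$. For $l\le k'$,
\[
\hat\theta_l=\frac{\Sigma_l}{N_l+\nu+N\lambda_2\mathbf 1\{\Sigma_l<0\}} .
\]
Given $N_l$, the sum $\Sigma_l$ is symmetric and $E[|\Sigma_l|\,|\,N_l]\ge\sqrt{N_l/2}$. Products of positive convex decreasing functions are convex and decreasing, so \eqref{sb} gives
\[
E\hat\theta_l\ge\frac1{2\sqrt2}E\frac{\sqrt{N_l}\,N\lambda_2}{(N_l+\nu)(N_l+\nu+N\lambda_2)}
\ge\frac1{2\sqrt2}\cdot\frac\nu{\sqrt{1+\nu}\,(1+2\nu)}\cdot\frac{N\lambda_2}{1+2\nu+N\lambda_2}
\gtrsim\frac\omega{\sqrt\nu}.
\]
Therefore $\|E\hat f\|_\rho\gtrsim\sqrt{k'\lambda}\,\omega/\sqrt\nu=\omega\sqrt{k'/N}$.
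\end{proof}

The approximation terms are attained by deterministic operators.

\begin{pro}\label{pro3}
For all values of the parameters, $\mathcal R_{k,\eta}\gtrsim\mathcal B+N^{-r}$, with a constant independent of $\gamma$.
\end{pro}

\begin{proof}
Take $V=0$ and $t=\lambda_1$ if $r\ge1/2$. Take $V=I$ and $t=\lambda_1+\lambda_2$ if $r<1/2$. Use $\mathcal M(p,q,0)$ with $p=\frac12\max\{t,1/N\}$ and $q=\lfloor p^{-\beta}\rfloor$. Let the label be $0$ at atom $0$ and $\vartheta=\frac12p^{r-1/2}q^{-1/2}$ elsewhere. Then $\vartheta\le1$ because $2r+\beta>1$. Also $\|f_\rho\|_\rho=p^r/2$ and $\|g_\rho\|_\rho=1/2$. We have
\[
E\hat\theta_l=\vartheta E\frac{N_l}{N_l+Nt}\le\vartheta\min\Big\{\frac p{p+t},Np\Big\}\le\frac\vartheta2 .
\]
So the error is at least $p^r/4\gtrsim t^r+N^{-r}$.

It remains to obtain the mismatch term for $r\ge1/2$. Use $\mathcal M(p,1,1)$ with $p=(\lambda_1+\lambda_2)/4\le1/2$, noiseless labels, and $f_\rho=\eta'e_0$ with $\eta'=\eta/(2R)$. Then $\|g_\rho\|_\rho=\eta'(1-p)^{1/2-r}\le1$. Let $V$ be the orthogonal projection onto the span of $e_0-e_1$, which has mismatch at most $\eta$. With $\hat p=N_1/N$, the normal equations are
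\[
\begin{pmatrix}1-\hat p+\lambda_1+\lambda_2/2&-\lambda_2/2\\-\lambda_2/2&\hat p+\lambda_1+\lambda_2/2\end{pmatrix}
\begin{pmatrix}\hat\theta_0\\ \hat\theta_1\end{pmatrix}
=\begin{pmatrix}(1-\hat p)\eta'\\0\end{pmatrix}.
\]
The determinant is positive and at most $\frac52(\hat p+4p)$. Thus $\hat\theta_1\ge\frac{\eta'\lambda_2}5\cdot\frac{1-\hat p}{\hat p+4p}$. The right side is convex in $\hat p$, so $E\hat\theta_1\ge\eta'\lambda_2/(50p)$. The error is at least $\sqrt p\,E\hat\theta_1\gtrsim\eta\lambda_2/\sqrt{\lambda_1+\lambda_2}$.
\end{proof}

For the second stage we use two distributions with equal embeddings and opposite labels.

\begin{pro}\label{pro4}
If $\nu\ge1/\gamma$, then $\mathcal R_{k,\eta}\gtrsim\min\{1,(\lambda d^\alpha)^{-1/2}\}$.
\end{pro}

\begin{proof}
Let $\widetilde X=\{-1,0,1\}$ and $\widetilde K(u,u')=uu'$. The embedding of a distribution is then identified with its mean, and $X_\mu=[-1,1]$. Let $K(\mu,\mu')=|\mu|^\alpha|\mu'|^\alpha$, $V=0$ and $p=\frac12\max\{\lambda,d^{-\alpha}\}$. Let $(x,y)$ take the values
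\[
(\delta_1,0),\qquad(\delta_0,-1),\qquad\big(\tfrac12(\delta_{-1}+\delta_1),1\big)
\]
with probabilities $p$, $(1-p)/2$ and $(1-p)/2$. Then $f_\rho=0$, \eqref{holder} holds, and $L_K$ has the single nonzero eigenvalue $p$. So the problem is in $\mathscr P$.

Put $z_i=|\hat\mu_i|^\alpha\le1$. The local estimator is $\hat\theta|\mu|^\alpha$, where $\hat\theta=\sum_iy_iz_i/(\sum_iz_i^2+\nu)$. Each $y_iz_i$ is nonnegative, and $Ez_i^2\le p+d^{-\alpha}\le3p$. By the Paley--Zygmund inequality, the mean of $d$ uniform signs has square at least $1/(2d)$ with probability at least $1/12$. Hence $E[y_1z_1]\gtrsim d^{-\alpha/2}$. Symmetry, independence and Jensen's inequality give
\[
E\hat\theta\ge NE\frac{y_1z_1}{1+\sum_{i\ge2}z_i^2+\nu}\ge\frac{E[y_1z_1]}{1/N+3p+\lambda}\gtrsim\frac{d^{-\alpha/2}}p .
\]
The error is at least $\sqrt p\,E\hat\theta\gtrsim(pd^\alpha)^{-1/2}$.
\end{proof}

Propositions~\ref{pro2}--\ref{pro4} give the lower estimate in Theorem~\ref{thm1}, whose proof is now complete.

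\begin{proof}[Proof of Theorem~\ref{thm2}]
Here $\sqrt{\lambda^{-\beta}/n}=\lambda^r=n^{-r/(2r+\beta)}$, and the last term of \eqref{main} is $\lambda^r\sqrt\Lambda$. Also $n\lambda=n^{(2r+\beta-1)/(2r+\beta)}$ is a positive power of $n$. So the third condition in \eqref{iff} implies \eqref{range} with a fixed $\gamma$, and sufficiency follows from the upper estimate in Theorem~\ref{thm1}.

Conversely, suppose that $\mathcal R_{k,\eta}=\mathcal O(\lambda^r)$. Proposition~\ref{pro3} gives the second and third conditions. Hence $\nu\ge1/\gamma$ for a fixed $\gamma$, and Propositions~\ref{pro2} and \ref{pro4} give the first and fourth.

The final assertion is immediate for $r<1/2$. For $r\ge1/2$, either of the conditions $\lambda_2/\sqrt{\lambda_1+\lambda_2}=\mathcal O(\lambda_1^r)$ and $\lambda_2=\mathcal O(\lambda_1^{r+1/2})$ forces $\lambda_2=\mathcal O(\lambda_1)$, and then the two are equivalent.
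\end{proof}

\section{Distributed learning with label-dependent penalties and its limits}

This section proves Theorems~\ref{thm3} and \ref{thm4}. Both strengthen the lower bound of Proposition~\ref{pro2}.

\subsection{Lower bounds for a fixed problem}

A one-sided penalty responds to the negative part of the noise in each constrained direction. That negative part has a positive mean, which is the same on every machine. We make this precise by linearizing the local estimator.

\begin{proof}[Proof of Theorem~\ref{thm3}]
Constants in this proof may depend on the problem. We may assume $\nu\ge1$. Take $t=\lambda$ in \eqref{fstar}.

\emph{Step 1: the penalty.} By the eigenvalue bounds, there is $C_*\ge1$ such that, for small $\lambda$, at least $\frac12(c_1/\lambda)^\beta-1$ eigenvalues lie in $[\lambda,C_*\lambda]$. In the corresponding spectral subspace of $\HK$, choose orthonormal vectors $\phi_1,\dots,\phi_q$ orthogonal to $f_*$, with $1\le q\le k$ and $q\asymp\min\{k,\lambda^{-\beta}\}$. Let $U:\mathbb R^q\to\HK$ be the isometry with these columns.

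Let $\epsilon\in(0,1/2]$ be a constant to be chosen, and put $\tau=\epsilon\lambda\omega\le\lambda_2$. We use \eqref{onesided} with $v_l=\sqrt{\tau/\lambda_2}\,\phi_l$. The penalty is then $\Omega(h)=\tau|(U^Th)_-|^2$, where $|\cdot|$ is the Euclidean norm.

Let $f$ be the first-stage minimizer in Lemma~\ref{lem3}, and let
\[
f_0=A^{-1}S^T\by=f_*+A^{-1}S^T\xi+w_0,\qquad w_0=A^{-1}(S^T\ba-\lambda f_*).
\]
We have $\|A^{1/2}w_0\|_K\le Z_0$. Lemmas~\ref{lem2} and \ref{lem3} and \eqref{z0} give
\begin{equation}\label{small}
\|E(\hat f-f)\|_\rho+\|Ef_0-f_\rho\|_\rho\lesssim(\lambda d^\alpha)^{-1/2}+\lambda^r .
\end{equation}
It remains to bound $\|E(f-f_0)\|_\rho$ from below. Put $\pi=(U^Tf)_-$ and $z=U^Tf_0$. Stationarity gives
\begin{equation}\label{stat}
f-f_0=\tau A^{-1}U\pi .
\end{equation}
Hence $|\pi-z_-|\le|U^T(f-f_0)|\le\epsilon|\pi|$. It follows that $|\pi|\le2|z|$ and $|\pi-z_-|\le2\epsilon|z|$.

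\emph{Step 2: linearization.} Let $b_l=(L_K+\lambda I)^{-1}\phi_l$ and $Y_l=\frac1N\sum_i\xi_ib_l(\mu_i)$. Then $1/(4C_*\lambda)\le\|b_l\|_\rho^2\le1/\lambda$ and $\|b_l\|_\infty\le1/\lambda$. Therefore
\[
\frac{c_0}{4C_*\nu}\le EY_l^2\le\frac1\nu,\qquad EY_l^4\le\frac3{\nu^2}+\frac4{\nu^3}\le\frac7{\nu^2}.
\]
Since $Y_l$ is centered, H\"older's inequality gives
\begin{equation}\label{neg}
E(Y_l)_-=\tfrac12E|Y_l|\ge\frac{(EY_l^2)^{3/2}}{2(EY_l^4)^{1/2}}\ge\frac{c_*}{\sqrt\nu},
\end{equation}
where $c_*>0$ depends only on $c_0$ and $C_*$.

Write $\Delta=L_K-S^TS$. For fixed $h\in\HK$ we have $E\|\Delta h\|_K^2\le\|h\|_\rho^2/N$. Because $A^{-1}\phi_l-b_l=A^{-1}\Delta b_l$ and $U^Tf_*=0$,
\[
z_l-Y_l=\langle S^T\xi,A^{-1}\Delta b_l\rangle_K+\langle w_0,\phi_l\rangle_K .
\]
The first term has second moment at most $N^{-1}E\|SA^{-1}\Delta b_l\|_N^2\le\nu^{-2}$. Also $|U^Tw_0|\le Z_0/\sqrt\lambda$. Put $\varsigma=\sqrt{q/\nu}$, and write $[X]_2=(E|X|^2)^{1/2}$. We have shown that $[Y]_2\le\varsigma$ and $[z-Y]_2\le\varsigma\nu^{-1/2}+C\lambda^{r-1/2}$. With Step 1, and after enlarging $C$, this gives
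\begin{equation}\label{pi}
[\pi-Y_-]_2\le2\varsigma(\epsilon+\nu^{-1/2})+C\lambda^{r-1/2},\qquad
[\pi]_2\le4\varsigma+C\lambda^{r-1/2}.
\end{equation}

\emph{Step 3: a test function.} Let $\phi=q^{-1/2}\sum_l\phi_l$ and $g=(L_K+\lambda I)\phi$. Then $A^{-1}g=\phi+A^{-1}\Delta\phi$ and $E\|A^{-1}\Delta\phi\|_K^2\le C_*/\nu$. By \eqref{stat}, \eqref{neg} and \eqref{pi},
\begin{align*}
\tau^{-1}E\langle f-f_0,g\rangle_K
&\ge q^{-1/2}\sum_lE(Y_l)_--[\pi-Y_-]_2-[\pi]_2\sqrt{C_*/\nu}\\
&\ge\varsigma\Big(c_*-2\epsilon-\frac{2+4\sqrt{C_*}}{\sqrt\nu}\Big)-C'\lambda^{r-1/2}.
\end{align*}
Choose $\epsilon=\min\{1/2,c_*/8\}$. Since $\nu\ge1/c$, the bracket is at least $c_*/2$ when $c$ is small. Finally, $g$ lies in the spectral subspace of $[\lambda,C_*\lambda]$, so $|\langle h,g\rangle_K|\le2\sqrt{C_*\lambda}\,\|h\|_\rho$ for all $h\in\HK$. Using $\tau=\epsilon\lambda\omega\le\lambda$, we obtain
\[
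\|E(f-f_0)\|_\rho\ge\frac{c_*\epsilon}{4\sqrt{C_*}}\,\omega\sqrt{\frac qN}-C'\lambda^r .
\]
Together with \eqref{small}, this proves the theorem.
\end{proof}

\subsection{Lower bounds for arbitrary fusion rules}

A bias of known form can sometimes be subtracted. We therefore construct a rule that uses the local noise to cancel the signal exactly, so that the local estimators are the same under two different targets.

\begin{proof}[Proof of Theorem~\ref{thm4}]
\emph{Step 1: the two problems.} Here $\nu\ge1$. Define $q$, $\tau$ and $s$ by
\[
q=\big\lfloor\tfrac12\min\{k,\lambda^{-\beta}\}\big\rfloor,\qquad
\tau=\lambda\omega\le\min\{\lambda_1,\lambda_2\},\qquad
s^{r+1/2}=\frac\tau{2112}\sqrt{\frac q\nu}.
\]
For large $n$ we have $q\ge128\log(2en)$. Also $s\le1$ and $p_0:=1-q\lambda\ge1/2$. Use the design $\mathcal M(\lambda,q,s)$. At the atoms $l\ge1$ the labels are independent uniform signs. At atom $0$ the label is $s^r/2$ in the first problem and $-s^r/2$ in the second. Each $f_\rho^\pm$ is an eigenfunction of $L_K$ with eigenvalue $sp_0$, and $\|g_\rho^\pm\|_\rho=\frac12p_0^{1/2-r}\le1$. So both problems are in $\mathscr P$. Since $1/n=\lambda^{2r+\beta}$, we have $s^{r+1/2}\asymp\lambda^{r+1/2}\sqrt\Lambda$, and therefore
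\begin{equation}\label{sep}
\|f_\rho^+-f_\rho^-\|_\rho=s^r\sqrt{p_0}\asymp\lambda^r\Lambda^{\frac r{2r+1}} .
\end{equation}

\emph{Step 2: the rule.} Decompose $S^T\by=\delta+b$, where
\[
\delta=\frac{\sqrt s\,\Sigma_0}Ne_0,\qquad b=\frac1N\sum_{l\ge1}\Sigma_le_l,\qquad
\|\delta\|_K\le\tfrac12s^{r+1/2}.
\]
The operator $A$ is diagonal. So $h=(A+\frac\tau2I)^{-1}b$ has $h_0=0$ and $h_l=\Sigma_l/M_l$ for $l\ge1$, where $M_l=N_l+\nu+N\tau/2$. Let $\varepsilon_l=1$ if $\Sigma_l\ge0$ and $\varepsilon_l=-1$ otherwise. Put
\[
J=\{l\ge1:N_l\le64\nu\},\qquad u=\sum_{l\in J}\varepsilon_lM_le_l,\qquad
W=\langle u,h\rangle_K=\sum_{l\in J}|\Sigma_l| .
\]
Then $\|u\|_K\le66\nu\sqrt q$. Call the block \emph{good} if $W\ge q\sqrt\nu/32$. On a good block define
\[
\Gamma=\frac{\delta\otimes u+u\otimes\delta}W,\qquad B=\frac\tau2I+\Gamma,\qquad V=(B/\lambda_2)^{1/2}.
\]
On other blocks set $V=0$. Since $\delta\perp u$, a good block has $\|\Gamma\|=\|\delta\|_K\|u\|_K/W\le\tau/2$. Thus $0\preceq B\preceq\tau I$ and $\|V\|\le1$.

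The rule is the same in both problems and uses only observed data. In either problem, $\bmu$ determines $\delta$, $J$ and the $M_l$. Given $\bmu$, the operator $V$ is a function of the $q$ signs $\varepsilon_l$ and of the integer $W\in\{0,\dots,N\}$. Its label information is therefore at most $q+\log_2(N+1)\le k$.

On a good block, $\delta\perp h$ gives $\Gamma h=\delta$. Hence
\[
(A+B)h=b+\delta=S^T\by,
\]
which means that $\hat f=h$. Neither $h$ nor the property of being good depends on the labels at atom $0$.

\emph{Step 3: all blocks are good with probability at least $1/2$.} Suppose first that the block size is a Poisson variable with mean $N$. Then the pairs $(N_l,\Sigma_l)$, $1\le l\le q$, are independent, with $EN_l=E\Sigma_l^2=\nu$ and $E\Sigma_l^4=3\nu^2+\nu\le4\nu^2$. By the Paley--Zygmund and Markov inequalities,
\[
\mathrm{Prob}\{|\Sigma_l|\ge\sqrt\nu/2,\ l\in J\}\ge\frac9{64}-\frac1{64}=\frac18 .
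\]
If this event holds for at least $q/16$ indices, the block is good. By Hoeffding's inequality, the block fails to be good with probability at most $e^{-q/128}$. The Poisson size equals $N$ with probability at least $1/(e\sqrt N)$, and conditioning on this event recovers the original model. So the probability that one of the $m$ blocks is not good is at most $em\sqrt Ne^{-q/128}\le en\,e^{-q/128}\le1/2$.

\emph{Step 4: conclusion.} Couple the two problems by using the same inputs and the same signs at the atoms $l\ge1$. With probability at least $1/2$, they produce the same vector $(\hat f_1,\dots,\hat f_m)$. By the triangle inequality, every $\Phi$ satisfies
\[
\sum_\pm E_\pm\big\|\Phi(\hat f_1,\dots,\hat f_m)-f_\rho^\pm\big\|_\rho\ge\tfrac12\|f_\rho^+-f_\rho^-\|_\rho .
\]
Now \eqref{sep} completes the proof.
\end{proof}

\begin{rmk}
The rule in this proof is designed to destroy information, and we do not claim that one-sided penalties defeat every fusion rule. The theorem shows that a guarantee based only on the norm and the label information of $V_{D_j}$ cannot be improved by changing the central processor. In particular, for $k=\infty$ and $m\le n\lambda_1$, the condition $m=\mathcal O((1+\lambda_1/\lambda_2)^2)$ is necessary for the optimal rate however the local estimators are combined.
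\end{rmk}

\section{Conclusion}

We have determined the worst-case error of distributed multi-penalty distribution regression, and with it the extent to which the conditions of Yu and Ho can be relaxed. A second penalty that ignores the labels costs no machines, provided its own bias is small enough. A penalty that carries $k$ bits about the labels imposes the further condition $m\omega^2\min\{k\lambda_1^\beta,1\}=\mathcal O(1)$, even when it encodes correct prior information. Fitting the operator on a separate sample removes this condition. Our results do not cover the range $2r+\beta\le1$. They also leave open whether a fusion rule can beat averaging when the label information is of smaller order than $\log n$.

\end{document}
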